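# Self-Generated Oscillations in Finite-Dimensional Control Systems Driven by Maximal Monotone Operators

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the inclusion $-\dot x\in A(x)+h$ in $\mathbb R^N$, where $A$ is maximal monotone with closed domain and locally bounded minimal section. We ask whether the velocities can oscillate although the forcing terms converge strongly in $L^1$. For $N\le 2$ they cannot: the solution map is continuous from $L^1$ into $W^{1,1}$. For every $N\ge3$ they can, even for a bounded operator and uniformly convergent forcing terms. We then determine the continuous integrands $L\ge -c(1+\|\cdot\|)$ for which $\int L(\dot x)\,dt$ is lower semicontinuous along all such sequences, for all such operators. They are exactly those which satisfy Jensen's inequality along the orbits of the one-parameter rotation groups of each hyperplane through the origin. As an application we obtain optimal pairs for non-convex velocity-dependent costs of this kind, when the controls range over a compact subset of $L^1$.

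**Keywords:** *Maximal monotone operator, Young measure, strong convergence, lower semicontinuity, rotational convexity, non-expansive curve*

**AMS subject classification:** 34A60, 47H05, 49J40, 49J45

## 1. Introduction

In this paper we ask whether a maximal monotone operator can make the velocities of a control system oscillate when the controls do not. The question comes from the work of Papageorgiou and Papalini [12] on the system $-\dot x\in A(x)+f(t,x,u)$ in $\mathbb R^N$ (see also [13]). There $A$ is maximal monotone with closed domain and locally bounded minimal section, and we keep this hypothesis throughout. In [12] oscillations are recorded by a Young measure on the control set, and the states, although they lie in $W^{1,1}$, are compared only in the supremum norm. Suppose that this Young measure is trivial, so that the terms $h_n=f(\cdot,x_n,u_n)$ converge strongly in $L^1$. Do the velocities converge strongly too? If not, how much convexity does a velocity-dependent cost need in order to be lower semicontinuous?

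The first question has a positive answer if $A$ is continuous. It also has one for two classes which possess an energy identity: subdifferentials, with $L^2$ in place of $L^1$ (see Attouch [1]), and normal cones (see Krejčí [9]). For a general operator the only criterion known to us is that of Visintin [16], which applies when $-\dot x(t)-h(t)$ is an extreme point of $A(x(t))$. As for the second question, convexity is the exact condition when arbitrary weakly convergent velocities are allowed (see Olech [11]). We prove the following:

- (a) Strong convergence of the velocities holds for all operators of the class if and only if $N\le2$ (Theorem 7).
- (b) For continuous $L$ whose negative part grows at most linearly, $\int L(\dot x)\,dt$ is lower semicontinuous for all operators of the class if and only if $L$ is "rotationally convex" on every hyperplane through the origin (Theorem 8).
- (c) In $\mathbb R^3$ oscillations occur only while the limit state is at rest, and their Young measure is a rotation invariant measure on a plane (Corollary 5).

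In $\mathbb R^3$ the condition in (b) says only that $L(0)$ does not exceed the mean of $L$ over any circle centered at the origin.

The main step is a Jensen inequality, proved in Section 3. The idea that the undamped motions of a contraction semigroup are isometric is due to Dafermos and Slemrod [4]. Here the forcing is small but need not be negligible over many periods, and the oscillations may occupy many time scales at once. We handle this by selecting suitable times and scales and by an induction on the dimension. The use of localization and Jensen inequalities to describe a class of Young measures follows Kinderlehrer and Pedregal [8]. Section 4 applies the inequality to the inclusion and constructs oscillating solutions. Section 5 treats lower semicontinuity and existence.

## 2. Mathematical preliminaries

Throughout, $V$ is a finite-dimensional Euclidean space and $|E|$ is the Lebesgue measure of $E\subset\mathbb R$. A *hyperplane* is a linear subspace of codimension one. By $w^\perp$ we denote the orthogonal complement of $w$, which is the whole space if $w=0$. The element of least norm of $A(x)$ is $A^0(x)$. Our hypothesis on the operator is that of [12]:

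**H(A)** $A:D(A)\subset\mathbb R^N\to2^{\mathbb R^N}$ is maximal monotone, $D(A)$ is closed and $A^0$ is bounded on compact subsets of $D(A)$.

For $x_0\in D(A)$ and $h\in L^1([0,b],\mathbb R^N)$ the problem

$$-\dot x(t)\in A(x(t))+h(t)\ \text{ a.e. on }[0,b],\qquad x(0)=x_0\tag{1}$$

has a unique solution $x\in W^{1,1}([0,b],\mathbb R^N)$, and it takes values in $D(A)$ (see [3: Proposition 3.8]). By monotonicity, two solutions satisfy

$$\|x-\tilde x\|_\infty\le\|x(0)-\tilde x(0)\|+\|h-\tilde h\|_1.\tag{2}$$

Comparison with a constant solution gives

$$\|x(t)-x(s)\|\le(t-s)\|A^0(x(s))\|+\int_s^t\|h\|\qquad(s\le t),\tag{3}$$

and so $\|\dot x\|\le\|A^0(x)\|+\|h\|$ a.e.

We call $A$ *bounded* if its range is bounded. A monotone subset of $\mathbb R^N\times\mathbb R^N$ with bounded range lies in the graph of a bounded maximal monotone operator. Such an operator is everywhere defined, hence satisfies H(A). For both facts see [5], or apply [3: Corollaries 2.1 and 2.2] to the inverse.

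For Young measures we refer to [2, 14]. Let $I$ be a compact interval. A uniformly integrable sequence $\{p_n\}\subset L^1(I,V)$ has a subsequence which *generates* a family $\{\nu_t\}_{t\in I}$ of probability measures. This means that $\phi(p_n)\to\int\phi\,d\nu_t$ weakly* in $L^\infty(I)$ for all $\phi\in C_0(V)$. The subsequence converges weakly in $L^1$ to the barycenter $p(t)$ of $\nu_t$. It converges strongly if and only if almost all $\nu_t$ are Dirac measures.

Suppose also that $z_n\to z$ in measure, with values in a closed subset of a Euclidean space. If $\Psi$ is a Carathéodory integrand and the negative parts of $\Psi(\cdot,z_n,p_n)$ are uniformly integrable, then

$$\int_I\int_V\Psi(t,z(t),q)\,\nu_t(dq)\,dt\le\liminf_{n\to\infty}\int_I\Psi(t,z_n(t),p_n(t))\,dt.\tag{4}$$

We shall use the following localization principle. For a.a. $t$, if $\delta_k\downarrow0$ and $n_k\to\infty$ fast enough, then the functions $q_k(s)=p_{n_k}(t+\delta_ks)$ satisfy

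$$\int_0^1\phi(q_k)\to\int\phi\,d\nu_t\quad(\phi\in C_0(V)),\qquad\int_0^sq_k\to s\,p(t)\ \text{ uniformly on }[0,1].\tag{5}$$

To see this, take a common Lebesgue point of $p$ and of the functions $t\mapsto\int\phi\,d\nu_t$, with $\phi$ in a countable dense set. Then let first $n\to\infty$ and afterwards $\delta\to0$.

Recall also that the barycenter of a compactly supported probability measure lies in the relative interior of the convex hull of its support.

For a skew-symmetric operator $S$ on $V$, let $P_S$ be the orthogonal projection onto $\ker S$. Thus $P_Sq$ is the mean value of $t\mapsto e^{tS}q$.

**Definition.** A continuous function $L:V\to\mathbb R$ is *rotationally convex* if

$$L(P_Sq)\le\lim_{T\to\infty}\frac1T\int_0^TL(e^{tS}q)\,dt\tag{6}$$

for all $q\in V$ and all skew-symmetric $S$ on $V$.

The limit exists by almost periodicity. The property passes to subspaces of $V$.

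**Remark 1.** If $\dim V\le1$, every continuous function is rotationally convex. If $\dim V=2$, condition (6) says that $L(0)$ is at most the mean of $L$ over each circle centered at $0$. In any dimension, convex functions and continuous non-decreasing functions of $\|q\|$ are rotationally convex.

So is $L(q)=\|q\|^2-2\langle q,\zeta\rangle^2$ for $\|\zeta\|=1$. Indeed, let $\xi(t)=e^{tS}q-P_Sq$ and let $Q_0$ be the mean value of $\xi\otimes\xi$. The right side of (6) exceeds the left by $\operatorname{tr}Q_0-2\langle Q_0\zeta,\zeta\rangle$. The positive semidefinite operator $Q_0$ commutes with $S$, and its range is orthogonal to $\ker S$. So if $u$ is an eigenvector with positive eigenvalue, then $Su$ is another one, orthogonal to $u$. Hence $\operatorname{tr}Q_0\ge2\|Q_0\|$.

A Lipschitz curve $y$ is *non-expansive* if $r\mapsto\|y(t+r)-y(s+r)\|$ is non-increasing for all $s,t$ (cf. Djafari Rouhani [6]). The speed of such a curve is non-increasing on the set where it is defined. The case of equality is described by the classical theorem on screw lines (see von Neumann and Schoenberg [10]), whose short proof we include.

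**Lemma 1.** *If $y:(-\infty,0]\to V$ is Lipschitz and $\|y(t)-y(s)\|$ depends only on $|t-s|$, then $\dot y(t)=e^{tS}q$ a.e. for some $q\in V$ and some skew-symmetric $S$.*

**Proof.** Let $W$ be the span of the chords $y(t)-y(s)$. For $r\ge0$ the assignment $y(t)-y(s)\mapsto y(t-r)-y(s-r)$ preserves inner products, by polarization. So it extends to an orthogonal operator $U_r$ on $W$. These operators form a continuous semigroup, hence $U_r=e^{-rS}$ with $S$ skew-symmetric. Differentiating the chords, we see that $e^{-tS}\dot y(t)$ is a.e. constant. Finally, extend $S$ by zero on $W^\perp$. ∎

## 3. A Jensen inequality

We first isolate what monotonicity says about a trajectory with small forcing. We call $g\in L^1_+(I)$ a *defect* of $p\in L^\infty(I,V)$ if, for all $s<t$ outside a null subset of $I$,

$$\Big\langle p(t)-p(s),\int_s^tp\Big\rangle\le(t-s)\big(g(s)+g(t)\big)+\int_s^tg.\tag{7}$$

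This relation is preserved when $p$ and $g$ are composed with the same increasing affine map. The derivative of a non-expansive curve has defect $0$.

A sequence $\{p_n\}$ is *almost free* if it is bounded in $L^\infty(I,V)$ and has defects $g_n\to0$ in $L^1(I)$. A probability measure $\nu$ on $V$ is *free* if it is the weak limit of the distributions of an almost free sequence on $[0,1]$ which converges weakly* to a constant. In that case $\nu$ has compact support, and the constant is its barycenter.

**Lemma 2.** *If $\{p_n\}$ is almost free on $I$ and $p_n\to p$ weakly\*, then:*

*(a) Every $L^\infty$-bounded sequence $\{\tilde p_n\}$ with $\tilde p_n-p_n\to0$ in $L^1$ is almost free.*

*(b) The primitives of $p$ are non-expansive.*

*(c) If $p$ is a constant $w$, then $\langle p_n-w,w\rangle\to0$ in $L^1(I)$.*

**Proof.** (a) If $M$ bounds both sequences, then $g_n+2M\|\tilde p_n(\cdot)-p_n(\cdot)\|$ is a defect of $\tilde p_n$.

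(b) Let $y_n$ be a primitive of $p_n$. We apply (7) to the pair $(t,t+\tau)$ and integrate over $t\in[t_1,t_2]$. This gives

$$\|y_n(t_2+\tau)-y_n(t_2)\|^2\le\|y_n(t_1+\tau)-y_n(t_1)\|^2+6\tau\|g_n\|_1.$$

Now let $n\to\infty$.

(c) Set $\alpha_n=\langle p_n-w,w\rangle$ and $\theta_n(s,t)=(t-s)(\alpha_n(t)-\alpha_n(s))$. Since $\int_s^tp_n\to(t-s)w$ uniformly, (7) shows that the positive part of $\theta_n$ tends to $0$ in $L^1(I\times I)$. Since $\alpha_n\to0$ weakly*, the integral of $\theta_n$ tends to $0$. Hence $\theta_n\to0$ in $L^1(I\times I)$. So the bounded functions $\alpha_n(t)-\alpha_n(s)$ tend to $0$ in measure, and thus in $L^1(I\times I)$. Integrating in $s$ and using $\int_I\alpha_n\to0$, we get $\alpha_n\to0$ in $L^1(I)$. ∎

**Theorem 3.** *If $\nu$ is a free measure on $V$ with barycenter $w$ and $L:V\to\mathbb R$ is rotationally convex, then $L(w)\le\int L\,d\nu$.*

**Proof.** We argue by induction on $\dim V$, the case $\dim V=0$ being trivial. Let $\{p_n\}$ be a sequence as in the definition of a free measure.

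First let $w\ne0$, and let $P$ be the orthogonal projection onto $W=w^\perp$. By Lemma 2(c), $p_n-(w+Pp_n)\to0$ in $L^1$. So $\{w+Pp_n\}$ is almost free. The left side of (7) is the same for $w+Pp_n$ and for $Pp_n$, hence $\{Pp_n\}$ is almost free too. Thus the translate of $\nu$ by $-w$ is a free measure on $W$ with barycenter $0$. The function $L(w+\cdot)$ is rotationally convex on $W$, as we see by extending any skew-symmetric $S$ on $W$ by $Sw=0$. The induction hypothesis gives the assertion.

`Claim I`: *If $\{q_n\}$ is almost free on $I$, $q_n\to q$ weakly\* and $q\neq0$ a.e., then $\int_IL(q)\le\liminf\int_IL(q_n)$.* Indeed, pass to a subsequence which attains the lower limit and generates $\{\nu_t\}$. In (5) we may take $n_k$ so large that the rescaled defects tend to $0$ in $L^1$. So almost every $\nu_t$ is free, with barycenter $q(t)\ne0$. Apply the case just treated and integrate over $I$.

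Now let $w=0$. Set $\Phi=L(0)-L$ and suppose, for a contradiction, that $\int\Phi\,d\nu=4\kappa>0$. Choose positive constants $M,B,a$ such that

$$\|p_n\|_\infty\le M,\qquad|\Phi(q)|\le B\ \text{ if }\|q\|\le M,\qquad\Phi(q)\le\kappa\ \text{ if }\|q\|\le a.$$

In the next two claims we first remove the defects and then fix the scale of the oscillation.

`Claim II`: *For every $\varepsilon\in(0,a)$ there is a non-expansive $M$-Lipschitz curve $z:(-\infty,0]\to V$ such that*

$$\|z(-T)\|\le\varepsilon T\quad\text{and}\quad\int_{-T}^0\Phi(\dot z)\ge3\kappa T-2B\qquad(T\ge1).$$

Indeed, we select a base point as in the rising sun lemma of Riesz [15]. Take $K_n\to\infty$ with $K_n\|g_n\|_1\to0$, and put

$$F_n(t)=\int_0^t\big(\Phi(p_n)-3\kappa-K_ng_n\big),\qquad F_n^*(t)=\max_{[0,t]}F_n.$$

The function $F_n^*$ is non-decreasing and $B$-Lipschitz, and it is locally constant where $F_n<F_n^*$. Let $t_*=\kappa/(4B)$. Then $F_n^*(t_*)\le\kappa/4$, while $F_n(1)\to\kappa$. So for large $n$ the set $\{t\in(t_*,1):F_n(t)=F_n^*(t)\}$ has positive measure. Choose in it a Lebesgue point $t_n$ of $p_n$. We have

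$$\int_{t_n-\tau}^{t_n}\Phi(p_n)\ge3\kappa\tau+K_n\int_{t_n-\tau}^{t_n}g_n\qquad(0<\tau\le t_n).\tag{8}$$

Dividing by $\tau$ and letting $\tau\downarrow0$, we get $\Phi(p_n(t_n))\ge3\kappa$. Hence $\|p_n(t_n)\|>a>\varepsilon$. Therefore there is a largest $\tau_n\in(0,t_n]$ with

$$\Big\|\int_{t_n-\tau_n}^{t_n}p_n\Big\|\ge\varepsilon\tau_n.$$

Since $\int_0^tp_n\to0$ uniformly, we have $\tau_n\to0$, and so $t_n/\tau_n\to\infty$.

Let $q_n(s)=p_n(t_n+\tau_ns)$. By (8), on $[-T,0]$ this function has a defect of norm at most $BT/K_n$, and $\int_{-T}^0\Phi(q_n)\ge3\kappa T$. Along a subsequence, $q_n\to\dot z$ weakly* on every $[-T,0]$, where $z(0)=0$. By Lemma 2(b), $z$ is non-expansive. The choice of $\tau_n$ gives $\|z(-1)\|\ge\varepsilon$ and $\|z(-T)\|\le\varepsilon T$ for $T\ge1$. Since the speed is non-increasing, $\|\dot z\|\ge\varepsilon$ a.e. on $(-\infty,-1]$. Claim I on $[-T,-1]$ now yields $\int_{-T}^{-1}\Phi(\dot z)\ge3\kappa T-B$. This proves Claim II.

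For a non-expansive curve $y:(-\infty,0]\to V$ define

$$\rho_y(t)=\sup\big\{\tau\ge0:\|y(t)-y(t-\tau)\|\ge a\tau\big\}.$$

This function is non-increasing in $t$, and the supremum is attained when it is finite.

`Claim III`: *For every $K>0$ there are $T\ge K$ and a non-expansive $M$-Lipschitz curve $y:(-\infty,0]\to V$ such that*

$$\int_{-T}^0\Phi(\dot y)\ge2\kappa T\quad\text{and}\quad\tfrac12<\rho_y\le1\ \text{ on }(-T,0).$$

Indeed, take $z$ from Claim II with $\varepsilon\le a/2$ and $8BK\varepsilon/a\le\kappa/2$. Fix $T_0>\max\{1,4B/\kappa\}$. Since $\|z(-T_0)-z(-T_0-\tau)\|\le\varepsilon(2T_0+\tau)$, we have $\rho_z\le R:=4\varepsilon T_0/a$ on $[-T_0,0]$. By monotonicity of $\rho_z$, this interval splits into the set $\{\rho_z=0\}$ and the possibly empty intervals

$$I_j=\big\{t\in[-T_0,0]:2^{-j-1}R<\rho_z(t)\le2^{-j}R\big\}\qquad(j\ge0).$$

On $\{\rho_z=0\}$ we have $\|\dot z\|\le a$ a.e., so $\Phi(\dot z)\le\kappa$ there. The intervals with $|I_j|<K2^{-j}R$ have total length at most $2KR$. If the mean of $\Phi(\dot z)$ were less than $2\kappa$ on each of the other intervals, we would get

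$$3\kappa T_0-2B\le2\kappa T_0+2BKR\le\tfrac52\kappa T_0,$$

contrary to the choice of $T_0$. So the mean is at least $2\kappa$ on some $I_j$ with $|I_j|\ge K\ell$, where $\ell=2^{-j}R$. The curve $y(s)=z(\sup I_j+\ell s)/\ell$ and the number $T=|I_j|/\ell$ prove Claim III.

To finish, take curves $y_n$ from Claim III with $T_n\to\infty$. The function

$$\mu_n(t)=\int_0^\infty e^{-\tau}\|y_n(t)-y_n(t-\tau)\|\,d\tau$$

is continuous and non-increasing, with values in $[0,M]$. Let $s_n$ maximize

$$G_n(t)=\int_{-T_n}^t\big(\Phi(\dot y_n)-\tfrac32\kappa\big)+\sqrt{T_n}\,\mu_n(t)$$

on $[-T_n,0]$. Then

$$B(s_n+T_n)\ge G_n(s_n)-G_n(-T_n)\ge G_n(0)-G_n(-T_n)\ge\tfrac12\kappa T_n-M\sqrt{T_n},$$

so $s_n+T_n\to\infty$. For fixed $T>0$ and large $n$, maximality gives

$$BT\ge\int_{s_n-T}^{s_n}\Phi(\dot y_n)\ge\tfrac32\kappa T+\sqrt{T_n}\,\big(\mu_n(s_n-T)-\mu_n(s_n)\big).\tag{9}$$

Along a subsequence, $y_n(s_n+\cdot)-y_n(s_n)$ converges locally uniformly on $(-\infty,0]$ to a non-expansive curve $y$. By (9), $\mu_n(s_n-T)-\mu_n(s_n)\to0$, that is,

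$$\int_0^\infty e^{-\tau}\big(\|y(-T)-y(-T-\tau)\|-\|y(0)-y(-\tau)\|\big)\,d\tau=0.$$

The integrand is continuous and non-negative. Hence $\|y(t)-y(t-\tau)\|=D(\tau)$ does not depend on $t$, and $\dot y(t)=e^{tS}q$ by Lemma 1.

The bounds on $\rho_{y_n}(s_n-1)$ show that $D(\tau)\ge a\tau$ for some $\tau\in[\frac12,1]$ and $D(\tau)\le a\tau$ for all $\tau>1$. Thus $q\ne0$ and $\|P_Sq\|=\lim_{\tau\to\infty}D(\tau)/\tau\le a$. From (9), Claim I, and (6) applied to $-S$, we obtain

$$\tfrac32\kappa\le\lim_{T\to\infty}\frac1T\int_{-T}^0\Phi(e^{tS}q)\,dt\le\Phi(P_Sq)\le\kappa.$$

This contradiction completes the induction. ∎

## 4. Oscillations of the velocities

We now return to problem (1) and consider sequences of the following kind:

**H(h)** $x_n$ and $x$ solve (1) for the same operator $A$, with forcing terms $h_n$ and $h$. Moreover, $x_n(0)\to x(0)$ and $h_n\to h$ in $L^1([0,b],\mathbb R^N)$.

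By (2), $x_n\to x$ uniformly. By (3) and H(A) there is $c_0\ge0$ with $\|\dot x_n\|\le c_0+\|h_n\|$ a.e. So $\{\dot x_n\}$ is uniformly integrable and converges weakly to $\dot x$. In the next two statements $\{\nu_t\}$ is the Young measure generated by any subsequence of $\{\dot x_n\}$, which we do not relabel.

**Theorem 4.** *If hypotheses* H(A), H(h) *hold, then for a.a. $t\in[0,b]$:*

*(a) The support of $\nu_t$ is compact and lies both in $-h(t)-A(x(t))$ and in $\dot x(t)+\dot x(t)^\perp$.*

*(b) Either $\nu_t$ is a Dirac measure, or it is carried by a hyperplane $H$ and $L(\dot x(t))\le\int L\,d\nu_t$ for every rotationally convex $L:H\to\mathbb R$.*

**Proof.** The inclusion $\operatorname{supp}\nu_t\subset-h(t)-A(x(t))$ follows from (4), with $z_n=(x_n,h_n)$ and $\Psi(t,(y,k),q)$ the distance from $(y,-q-k)$ to the closed set $\operatorname{Gr}A$.

The functions $s\mapsto d(v,A(x(s)))$ are finite and lower semicontinuous. We apply Lusin's theorem to them, and its $C^1$ version for a.e. differentiable maps [7: Theorem 3.1.16] to $x$. It follows that almost every $t_0$ belongs to, and is a density point of, a compact set $E\subset[0,b]$ such that

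- $x$ coincides on $E$ with a $C^1$ curve $\gamma:\mathbb R\to\mathbb R^N$;
- $s\mapsto d(v,A(x(s)))$ is continuous on $E$ for every $v\in\mathbb Q^N$.

Fix such a point $t_0\in(0,b)$ which is also a Lebesgue point of $h$ and $\dot x$, and at which (5) and the inclusion above hold. Put $w=\dot x(t_0)=\dot\gamma(t_0)$. In (5) take $n_k$ so large that $\|x_{n_k}-x\|_\infty+\|h_{n_k}-h\|_1=o(\delta_k)$. For $s\in[0,1]$ let

$$X_k(s)=x_{n_k}(t_0+\delta_ks),\qquad q_k(s)=\dot x_{n_k}(t_0+\delta_ks),\qquad\beta_k(s)=\|h_{n_k}(t_0+\delta_ks)-h(t_0)\|.$$

Then $\beta_k\to0$ in $L^1$, and $\|q_k\|\le M-1+\beta_k$ with $M=c_0+\|h(t_0)\|+1$.

`Claim I`: *The measure $\nu_{t_0}$ is free, and $\langle q_k-w,w\rangle\to0$ in $L^1$.* Indeed, let $p_k=q_k$ where $\beta_k\le1$ and $p_k=0$ elsewhere. Then $\|p_k\|\le M$ and $\|q_k-p_k\|\le M\beta_k$. The monotonicity of $A$ gives, for $s<t$ outside a null set,

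$$\Big\langle q_k(t)-q_k(s),\int_s^tq_k\Big\rangle\le\big(\beta_k(s)+\beta_k(t)\big)\Big\|\int_s^tq_k\Big\|.$$

If $\beta_k(s)\le1$ and $\beta_k(t)\le1$, it follows that

$$\Big\langle p_k(t)-p_k(s),\int_s^tp_k\Big\rangle\le M(t-s)\big(\beta_k(s)+\beta_k(t)\big)+(2M+2M^2)\int_s^t\beta_k.$$

Otherwise $\beta_k(s)+\beta_k(t)>1$, and the left side is at most $2M^2(t-s)$. So $4M^2\beta_k$ is a defect of $p_k$. The claim follows from (5) and Lemma 2(c). This also completes the proof of (a).

`Claim II`: *Let $v_0=-w-h(t_0)$. If $A(x(t_0))$ contains the set $\Delta=\{v_0+ru:u\in w^\perp,\ \|u\|\le1\}$ for some $r>0$, then $\nu_{t_0}$ is a Dirac measure.* Indeed, we show that $X_k$ lies on the curve $\gamma$ most of the time.

If $w=0$, put $\sigma_k\equiv t_0$. If $w\ne0$, the function $\psi=\langle\gamma,w\rangle$ has a $C^1$ inverse near $t_0$, and for large $k$ we put $\sigma_k=\psi^{-1}(\langle X_k,w\rangle)$. In both cases $\sigma_k=t_0+O(\delta_k)$ uniformly, and the function

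$$\eta_k=\frac{X_k-\gamma(\sigma_k)}{\delta_k}$$

takes values in $w^\perp$. Moreover,

$$\eta_k(0)\to0,\qquad\dot\eta_k-(q_k-w)\to0\ \text{ in }L^1,\qquad|\{\sigma_k\notin E\}|\to0.\tag{10}$$

The first limit holds because $X_k(0)=x(t_0)+o(\delta_k)$. The other two are trivial if $w=0$. If $w\neq0$, Claim I gives

$$\dot\sigma_k/\delta_k=\langle q_k,w\rangle/\dot\psi(\sigma_k)\to1\quad\text{in }L^1,$$

which implies the second limit. It also implies the third, because $t_0$ is a density point of $E$ and so

$$\int_0^1\mathbf 1_{\mathbb R\setminus E}(\sigma_k)\,\frac{\dot\sigma_k}{\delta_k}\,ds=\frac1{\delta_k}\int_{\sigma_k(0)}^{\sigma_k(1)}\mathbf 1_{\mathbb R\setminus E}\to0.$$

Distance functions are $1$-Lipschitz, so $d(\cdot,A(x(\sigma)))\to0$ uniformly on $\Delta$ as $\sigma\to t_0$ within $E$. Let $Z_k=\{\sigma_k\in E,\ \eta_k\ne0\}$, and for $s\in Z_k$ let $u=\eta_k(s)/\|\eta_k(s)\|$. There is $v\in A(x(\sigma_k(s)))$ with $\|v-v_0-ru\|\le\varepsilon_k$, where $\varepsilon_k\to0$ does not depend on $s$. Since $X_k(s)-x(\sigma_k(s))$ is a positive multiple of $u$, monotonicity yields

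$$\langle q_k-w,u\rangle\le-r+\beta_k+\varepsilon_k\qquad\text{a.e. on }Z_k.$$

We integrate the derivative of $\|\eta_k\|$, which vanishes a.e. on $\{\eta_k=0\}$. Using (10) and $\|q_k\|\le M+\beta_k$, we get

$$0\le\|\eta_k(1)\|\le-r|Z_k|+o(1).$$

Hence $|\{\eta_k\ne0\}|\to0$, and so $\dot\eta_k\to0$ in measure. By (10), $q_k\to w$ in measure. This proves Claim II.

Now suppose that $\nu_{t_0}$ is not a Dirac measure. By (a), the affine hull of its support is $w+W$ for a subspace $W\subset w^\perp$. If $W=w^\perp$, the convex hull of the support contains a neighborhood of the barycenter $w$ in $w+w^\perp$. By (a) and the convexity of $A(x(t_0))$, Claim II then gives a contradiction. So $W\ne w^\perp$, and the support lies in a hyperplane $H\supset\mathbb Rw+W$.

The orthogonal projections of the $p_k$ onto $H$ differ from the $p_k$ by a sequence tending to $0$ in $L^1$. By Lemma 2(a), $\nu_{t_0}$ is therefore free as a measure on $H$. Theorem 3 gives (b). ∎

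**Corollary 5.** *If hypotheses* H(A), H(h) *hold, then for a.a. $t\in[0,b]$:*

*(a) The covariance matrix $Q(t)$ of $\nu_t$ satisfies $2\|Q(t)\|\le\operatorname{tr}Q(t)$. In particular, $\nu_t$ is a Dirac measure whenever $-\dot x(t)-h(t)$ lies in a face of $A(x(t))$ of dimension at most one.*

*(b) If $N=3$ and $\nu_t$ is not a Dirac measure, then $\dot x(t)=0$, and $\nu_t$ is carried by a plane through the origin and is invariant under the rotations of that plane.*

**Proof.** (a) The inequality follows from Theorem 4(b), applied to the quadratic functions of Remark 1. It excludes rank one. A face of $-h(t)-A(x(t))$ which contains the barycenter of $\nu_t$ contains its support. This gives the second assertion.

(b) Let $H$ be the plane given by Theorem 4(b). If $\dot x(t)\ne0$, the support lies in the line $H\cap(\dot x(t)+\dot x(t)^\perp)$, contrary to (a). So $\dot x(t)=0$. For $\phi\in C(H)$ let $\bar\phi$ be its average over the rotations of $H$. Both functions $\pm(\phi-\bar\phi)$ are rotationally convex and vanish at $0$. Hence $\int\phi\,d\nu_t=\int\bar\phi\,d\nu_t$. ∎

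**Remark 2.** For faces of dimension zero, part (a) is the criterion of Visintin [16], which does not use the dynamics.

Next we show that every rotation of a hyperplane does occur.

**Proposition 6.** *Let $H\subset\mathbb R^N$ be a hyperplane, $S$ a skew-symmetric operator on $H$ and $q\in H$. Then there are a bounded maximal monotone operator $A$, numbers $\varepsilon_n\downarrow0$ and smooth functions $h_n$ such that, with $x_0=0$:*

*(a) $h_n\to0$ uniformly and $\limsup\int_0^b\|\dot h_n\|\le\|q\|$.*

*(b) The solution of (1) for $h=0$ is $x(t)=tP_Sq$.*

*(c) The solutions $x_n$ for $h_n$ have uniformly bounded velocities, and $\dot x_n(t)=e^{tS/\varepsilon_n}q$ for $t\ge2/n$.*

**Proof.** Let $\zeta$ be a unit normal to $H$, and put $w=P_Sq$ and $W=S(H)$. Then $\zeta$, $w$ and $W$ are mutually orthogonal. Choose $\eta_0\in W$ with $S\eta_0=q-w$, and set

$$\sigma_n=2^{-n},\qquad\varepsilon_n=\frac{4^{-n-1}}{1+\|S\|\,\|\eta_0\|^2}.$$

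Let $G$ consist of all pairs

$$\big(\sigma\zeta+tw+\varepsilon\eta,\ \ \sigma\zeta-w-S\eta\big)\qquad(t\in\mathbb R)$$

of the following two kinds:

- $\sigma\in[0,1]$, $\varepsilon=0$ and $\eta=0$;
- $(\sigma,\varepsilon)=(\sigma_n,\varepsilon_n)$ for some $n\ge1$, $\eta\in W$ and $\|\eta\|\le\|\eta_0\|$.

For two elements of $G$, the inner product of the differences of their components equals

$$(\sigma-\sigma')^2-(\varepsilon-\varepsilon')\langle S\eta,\eta'\rangle.$$

The last term vanishes unless both elements are of the second kind, with different indices $n<n'$. In that case its modulus is at most $\varepsilon_n\|S\|\|\eta_0\|^2\le4^{-n-1}\le(\sigma_n-\sigma_{n'})^2$. So $G$ is monotone with bounded range. Let $A$ be a bounded maximal monotone extension. Since $-w\in A(tw)$, (b) holds.

Take a smooth non-decreasing function $\chi$ with $\chi=0$ on $(-\infty,0]$ and $\chi=1$ on $[1,\infty)$. Put $\eta_n(t)=\chi(nt-1)e^{tS/\varepsilon_n}\eta_0$ and

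$$x_n(t)=\sigma_n\chi(nt)\zeta+tw+\varepsilon_n\eta_n(t),\qquad v_n(t)=\sigma_n\chi(nt)\zeta-w-S\eta_n(t).$$

Then $x_n(0)=0$ and $(x_n(t),v_n(t))\in G$ for all $t$. So $x_n$ solves (1) with

$$h_n(t)=-\dot x_n(t)-v_n(t)=-\sigma_n\big(\chi(nt)+n\dot\chi(nt)\big)\zeta-n\varepsilon_n\dot\chi(nt-1)e^{tS/\varepsilon_n}\eta_0.$$

We have $\|h_n\|_\infty=O(n2^{-n})$ and $\int_0^b\|\dot h_n\|\le\|S\eta_0\|+O(n2^{-n})$. This gives (a). Differentiating $x_n$ gives (c). ∎

We can now answer the first question of the introduction.

**Theorem 7.** *If hypotheses* H(A), H(h) *hold and $N\le2$, then $x_n\to x$ in $W^{1,1}([0,b],\mathbb R^N)$. If moreover $h_n\to h$ in $L^p$ with $1<p<\infty$, then $x_n\to x$ in $W^{1,p}$.*

*For every $N\ge3$ there are a bounded maximal monotone operator and forcing terms $h_n\to0$, uniformly, such that the solutions with $x_0=0$ satisfy $x\equiv0$ and $\|\dot x_n\|_1\to b$.*

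**Proof.** If $N\le2$, every continuous function on a hyperplane is rotationally convex. So Theorem 4(b) forces $\nu_t$ to be a Dirac measure a.e., for every generating subsequence. Hence $\dot x_n\to\dot x$ in $L^1$. The $L^p$ statement follows from $\|\dot x_n\|\le c_0+\|h_n\|$ and Vitali's theorem.

If $N\ge3$, apply Proposition 6 with $S\ne0$ and a unit vector $q\in S(H)$. ∎

## 5. Lower semicontinuity and existence

The results of Section 4 identify the condition which replaces convexity.

**Theorem 8.** *If $L:\mathbb R^N\to\mathbb R$ is continuous and $L(q)\ge-c(1+\|q\|)$ for some $c>0$, then the following statements are equivalent:*

*(a) Whenever* H(A) *and* H(h) *hold,*

$$\int_0^bL(\dot x)\,dt\le\liminf_{n\to\infty}\int_0^bL(\dot x_n)\,dt.$$

*(b) This inequality holds whenever $A$ is bounded and maximal monotone, $x_n(0)=x(0)=0$ and $h_n\to h=0$ uniformly.*

*(c) The restriction of $L$ to every hyperplane is rotationally convex.*

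**Proof.** Clearly (a) implies (b). For the solutions constructed in Proposition 6, the two sides of the inequality are $b$ times the two sides of (6). So (b) implies (c).

Assume (c), and pass to a subsequence which attains the lower limit and generates $\{\nu_t\}$. The negative parts of $L(\dot x_n)$ are uniformly integrable. By Theorem 4(b) and (4),

$$\int_0^bL(\dot x)\,dt\le\int_0^b\int L\,d\nu_t\,dt\le\liminf_{n\to\infty}\int_0^bL(\dot x_n)\,dt.$$

This is (a). ∎

**Remark 3.** Theorem 8 concerns the whole class H(A). For an individual operator, for example a continuous one, condition (c) need not be necessary. Also, we do not claim that every family $\{\nu_t\}$ with the properties in Theorem 4 is generated by solutions.

Finally, we consider the optimal control problem

$$\left.\begin{aligned}&J(x,u)=\int_0^bL(t,x(t),u(t),\dot x(t))\,dt\to\inf=m\\&\text{such that}\\&-\dot x(t)\in A(x(t))+f(t,x(t),u(t))\ \text{ a.e. on }[0,b]\\&x(0)=x_0,\ u\in\mathcal U\end{aligned}\right\}\tag{11}$$

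under the following hypotheses:

**H(U)** $U\subset\mathbb R^d$ is compact, and $\mathcal U$ is a set of $U$-valued functions which is compact in $L^1([0,b],\mathbb R^d)$.

**H(f)** $f:[0,b]\times\mathbb R^N\times U\to\mathbb R^N$ is measurable in $t$ and continuous in $(x,u)$, and $\|f(t,x,u)\|\le k(t)(1+\|x\|)$ with $k\in L^1_+([0,b])$.

**H(L)** $L:[0,b]\times\mathbb R^N\times U\times\mathbb R^N\to[0,\infty)$ is measurable in $t$ and continuous in the other variables.

$\mathbf H_R$ For a.a. $t$ and all $(x,u)$, the function $L(t,x,u,\cdot)$ is rotationally convex on every hyperplane.

**Remark 4.** By Helly's theorem, H(U) holds for the $U$-valued controls whose total variation does not exceed a given bound. Hypothesis $\mathrm H_R$ is automatic if $N\le2$.

**Theorem 9.** *If hypotheses* H(A), H(U), H(f), H(L), $\mathrm H_R$ *hold, $x_0\in D(A)$ and $m<+\infty$, then problem (11) has an optimal pair.*

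**Proof.** Let $\{(x_n,u_n)\}$ be a minimizing sequence and put $h_n=f(\cdot,x_n,u_n)$. By (3) with $s=0$ and Gronwall's inequality, the states are uniformly bounded. So the $h_n$, and by H(A) also the $\dot x_n$, are dominated by one integrable function.

Along a subsequence, $x_n\to x$ uniformly, $u_n\to u\in\mathcal U$ a.e., and $\{\dot x_n\}$ generates $\{\nu_t\}$. By dominated convergence, $h_n\to f(\cdot,x,u)$ in $L^1$. By (2), the pair $(x,u)$ is admissible and H(h) holds. Theorem 4(b) and (4) give

$$J(x,u)\le\int_0^b\int L(t,x(t),u(t),q)\,\nu_t(dq)\,dt\le m.$$

So $(x,u)$ is optimal. ∎

**Remark 5.** Hypothesis $\mathrm H_R$ cannot be dropped when $N\ge3$. Take $A$ and $h_n$ as in the second part of the proof of Theorem 7. Let $x_0=0$ and $f(t,x,u)=u$, and let $\mathcal U$ consist of the controls with values in the closed unit ball and total variation at most $2$. For

$$J(x,u)=\int_0^b\Big(\|x\|^2+\big(\|\dot x\|-1\big)^2\Big)\,dt$$

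Proposition 6 shows that $h_n\in\mathcal U$ for large $n$ and $J(x_n,h_n)\to0$. But $J(x,u)=0$ would require both $x\equiv0$ and $\|\dot x\|=1$ a.e. Thus there is no optimal pair, although the set of controls is compact and the control enters the dynamics linearly.
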